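# The Sharp Number of Linear Measurements Needed to Estimate Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many randomized linear measurements $\mathbf b=M\mathbf x$ are needed to estimate the number $d\le D$ of nonzero entries of an arbitrary vector $\mathbf x$. Over $\mathbb R$, we show that relative root-mean-square error $\sigma$ takes
$$(1+o(1))\,\frac{\ln(1+2\sigma^2D)}{2\sigma^2}$$
measurements, with no restriction on the matrix or the decoder. A $(1\pm\varepsilon)$-approximation with failure probability $\delta$ takes $\Theta(K\ln(1+D/K))$ measurements, where $K=\varepsilon^{-2}\ln(1/\delta)$. For large $D$ the coefficient of $\sigma^{-2}\ln D$ is thus $1/2$ over $\mathbb R$. We prove that it is exactly $24/\pi^2$ over $\mathbb F_2$ and at least $6/\pi^2$ over every finite field, so real measurements are strictly stronger. Finally, adaptive real schemes need $\log_2\log_2D-O(1)$ measurements for a constant-factor approximation.

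## I. Introduction

Let $\mathbf x\in\mathbb F^n$ be an unknown vector that can be examined only through
$$\mathbf b=M\mathbf x,\qquad M\in\mathbb F^{m\times n}.$$
The cost of recovering $\mathbf x$ depends on its sparsity $d=\|\mathbf x\|_0$. One would therefore like to estimate $d$ first, given only a crude bound $d\le D\le n$.

Agarwal, Flodin and Mazumdar [1] studied this problem for schemes that never err. They found that estimation is then about as expensive as recovery: a constant-factor estimate takes $\Theta(D)$ rows over $\mathbb R$, and $\Theta(D\log_q(n/D))$ rows over a small field $\mathbb F_q$. A substantial saving therefore requires randomization, and we determine how large that saving is.

A *scheme* consists of a random seed $\omega$, a matrix $M(\omega)$ with $m$ rows, and a measurable decoder $\hat d(\omega,\mathbf b)$. It has *relative error* $\sigma$ if
$$\mathbb E(\hat d-d)^2\le\sigma^2d^2\quad\text{for every }\mathbf x\text{ with }d=\|\mathbf x\|_0\le D.\tag{1}$$
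Let $m_{\mathbb F}(n,D,\sigma)$ be the least number of rows of such a scheme. Our main result is that $m_{\mathbb R}$ is asymptotic to
$$\Psi(\sigma,D)=\frac{\ln(1+2\sigma^2D)}{2\sigma^2}=\int_0^D\frac{ds}{1+2\sigma^2s}.$$
This covers the whole transition from $m\sim D$, when $\sigma^2D\to0$, to logarithmic growth in $D$. The same quantity is, asymptotically, the number of states visited by Morris's approximate counter [17] with relative error $\sigma$. Our proofs explain the coincidence.

For group testing, the deterministic bounds of [1] were sharpened by Bshouty and Haddad-Zaknoon [6]. Bshouty et al. [5] proved that randomized constant-factor estimation needs $\Omega(\log n)$ tests. Their argument uses the fact that a large pool is almost always positive. This fails for linear measurements, since two dense rows can differ in a sparse one.

In the streaming literature, subsampling gives linear schemes with $O(\varepsilon^{-2}\log n)$ rows, both for integers [14] and over finite fields [22]. The known lower bounds, such as that of Woodruff and Yang [23], count bits, and so do not apply to exact real measurements. Indeed, if the nonzero entries have magnitudes in any known range, then stable projections need only $O(\varepsilon^{-2})$ real measurements [9]. We know of no earlier lower bound for unrestricted randomized real matrices that grows with $D$.

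Leading constants have been computed for particular designs. These include parity checks (Lechner and Pacher [16]), Wang's finite-field sketch [22], and the Flajolet–Martin sketch, whose Fisher information involves $\pi^2/6$ (Pettie and Wang [18]). Our lower bounds apply to every matrix.

In Section II we show that, on suitable inputs, $m$ real measurements reveal no more than a Markov chain that makes at most $m$ jumps. Section III deduces the main lower bound and gives a matching construction. Section IV treats small failure probabilities. In Section V we bound the total Fisher information in the syndrome of an arbitrary linear code. This settles the case $\mathbb F_2$. It also separates $\mathbb R$ from large finite fields, for which [1] obtains identical deterministic bounds. Section VI shows that the adaptive scheme proposed at the end of [1] has optimal order. Table I lists the results.

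**Table I. Number of measurements**

| Model | Guarantee | Lower bound | Upper bound |
|---|---|---|---|
| $\mathbb R$ | relative error $\sigma$ | $\Psi(\sigma,D)$ | $\Psi(\sigma,D)$ |
| $\mathbb R$ | $1\pm\varepsilon$ with probability $1-\delta$ | $\Omega(K\ln(1+D/K))$ | $O(K\ln(1+D/K))$ |
| $\mathbb F_2$ | relative error $\sigma$ | $\frac{24}{\pi^2}\sigma^{-2}\ln D$ | $\frac{24}{\pi^2}\sigma^{-2}\ln D$ |
| $\mathbb F_q$ | relative error $\sigma$ | $\frac{6}{\pi^2}\big(\frac q{q-1}\big)^2\sigma^{-2}\ln D$ | $I_q^{-1}\sigma^{-2}\ln D$ |
| $\mathbb R$, adaptive | constant factor | $\log_2\log_2D-O(1)$ | $O(\log\log D)$ [1, 10] |

Rows involving $\sigma$ omit factors $1+o(1)$ and hold in the regimes of Theorems 3, 4 and 8. The constant $I_q$ is defined in Section V. For fixed $q\ge3$ our two constants differ, and we leave the exact one open.

## II. Preliminaries and a Necessary Condition for Real Measurements

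We write $M_i$ for the $i$th column of $M$ and $d_{\rm TV}$ for total variation distance. Clipping does not increase the error, so we assume $\hat d\in[0,D]$.

A *list* is a sequence $(i_1,\dots,i_d)$ of distinct elements of $[n]$. Given a real matrix $M$, apply Gram–Schmidt to $M_{i_1},\dots,M_{i_d}$, skipping each column that lies in the span of its predecessors. We call the resulting orthonormal sequence $(\mathbf e_1,\dots,\mathbf e_k)$ the *frame* of the list. The frame does not record how many columns were skipped, or where.

We use the following result of Gravin, Sun and Tang [12, Lemma 2.4].

> For every $n$ and $\eta>0$ there are random integers $A_1<\dots<A_n$ such that any two subsequences of the same length are within total variation distance $\eta$.

Entries of rapidly decreasing size were used for a related purpose by Cohen et al. [8], in an adaptive attack on real sketches. Here the sizes must also hide the positions of the entries in the list.

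**Theorem 1.** *Let $M(\omega)$ be a random real matrix with $n$ columns, and let $\eta>0$. There are positive random variables $W_1,\dots,W_n$, independent of $\omega$, with the following property. For every list $(i_1,\dots,i_d)$, with frame $(\mathbf e_1,\dots,\mathbf e_k)$,*
$$d_{\rm TV}\Big(\big(\omega,\textstyle\sum_{j\le d}W_jM_{i_j}\big),\ \big(\omega,\sum_{\ell\le k}W_\ell\mathbf e_\ell\big)\Big)\le3\eta .$$

*Proof.* Let $j_1<\dots<j_k$ be the positions that are not skipped, and put $r_\ell=\langle M_{i_{j_\ell}},\mathbf e_\ell\rangle>0$. There are finitely many lists. Hence there is a constant $B\ge1$ such that, with probability at least $1-\eta$, all columns have norm at most $B$ and $r_\ell\ge1/B$ for every list and every $\ell$. Fix a seed with this property.

Take $A$ as above, independent uniform variables $U_j\in[0,1]$, and $L=2n^2B^2/\eta$. Set
$$W_j=\exp(-L(A_j+U_j)).$$
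Condition on $A$, and put $w_j=e^{-L(A_j+1)}$. The $W_j$ are now independent, $W_j$ has density $1/(Lw)$ on $[w_j,e^Lw_j]$, and $W_{j'}\le w_j$ whenever $j'>j$.

Write $\sum_jW_jM_{i_j}=\sum_\ell c_\ell\mathbf e_\ell$. The columns before position $j_\ell$ are orthogonal to $\mathbf e_\ell$, so
$$c_\ell=r_\ell(W_{j_\ell}+h_\ell),\qquad |h_\ell|\le nB^2w_{j_\ell},$$
where $h_\ell$ depends only on the $W_j$ with $j>j_\ell$. These variables also determine $c_{\ell+1},\dots,c_k$.

Condition on them. The density of $W_{j_\ell}$ is unimodal with maximum $1/(Lw_{j_\ell})$, so the shift by $h_\ell$ changes its law by at most $nB^2/L$. Multiplication by $r_\ell$ changes its law by at most $(\ln B)/L$. Thus the law of $c_\ell$ given $c_{\ell+1},\dots,c_k$ is within $\eta/n$ of the law of $W_{j_\ell}$.

Coupling the coordinates in the order $\ell=k,\dots,1$ shows that $(c_1,\dots,c_k)$ is within $\eta$ of $(W_{j_1},\dots,W_{j_k})$. After averaging over $A$, the latter vector is within $\eta$ of $(W_1,\dots,W_k)$. The excluded seeds contribute the third $\eta$. ∎

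The first sum in Theorem 1 is $M\mathbf x$ for a nonnegative vector $\mathbf x$ of sparsity $d$ that is independent of $\omega$. The second depends on the list only through its frame. Adjoin $W$ to the seed and feed the second sum to the decoder. This turns any scheme into a *frame estimator*, which sees only the seed and the frame. On every list of length $d\le D$, it has the guarantee of the scheme up to an arbitrarily small additive loss.

We run frame estimators on a growing random list. Let each index arrive at an independent exponential time of mean $n$, and list the indices that have arrived by time $t$ in order of arrival. The length of this list is $N_t\sim\mathrm{Bin}(n,1-e^{-t/n})$. Given $N_t$, the list is uniformly distributed. Denote its frame by $\Gamma_t$.

An index whose column lies outside the span of $\Gamma_t$ has not yet arrived, and only such indices can change the frame. So, given the seed, $\Gamma_t$ is a time-homogeneous finite Markov chain. Let $Q$ denote its jump rates, and let $\lambda(t)=\mathbb E\sum_{\Gamma\neq\Gamma_t} Q(\Gamma_t,\Gamma)$ be its mean jump rate, averaged also over the seed. Every jump raises the dimension, so
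$$\int_0^\infty\lambda(t)\,dt\le m.\tag{2}$$
We discard the useless case in which $M=0$ almost surely. Then $\lambda$ is positive and continuous, and we put $G(t)=\int_0^tds/\lambda(s)$.

The next lemma uses the semigroup proof of reverse Poincaré inequalities [2].

**Lemma 2.** *Let $\hat d_t$ be the output of a frame estimator on $\Gamma_t$, and let $g(t)=\mathbb E\hat d_t$. Then $\operatorname{Var}\hat d_t\ge g'(t)^2G(t)$.*

*Proof.* Fix $t$. For $s\le t$ let $f_s(\Gamma)=\mathbb E[\hat d_t\mid\omega,\Gamma_s=\Gamma]$. The quadratic variation of the martingale $f_s(\Gamma_s)$ gives
$$\operatorname{Var}\hat d_t\ge\int_0^t\mathbb E\sum_\Gamma Q(\Gamma_s,\Gamma)\big(f_s(\Gamma)-f_s(\Gamma_s)\big)^2ds.$$
The generator commutes with the transition operators, so for every $s\le t$,
$$g'(t)=\mathbb E\sum_\Gamma Q(\Gamma_s,\Gamma)\big(f_s(\Gamma)-f_s(\Gamma_s)\big).$$
By Cauchy–Schwarz, the integrand above is at least $g'(t)^2/\lambda(s)$. ∎

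## III. Sparsity Approximation over the Reals

In this section $\sigma\to0$ and $D\to\infty$, at arbitrary relative speeds. Since $\Psi$ is decreasing in $\sigma$, we have $\Psi(\sigma,D)/\ln D\to\infty$.

**Theorem 3.** *If $D=o(n)$ or $\sigma^2D\to\infty$, then $m_{\mathbb R}(n,D,\sigma)\ge(1-o(1))\Psi(\sigma,D)$. This holds even if (1) is required only for nonnegative vectors.*

*Proof.* If $\sigma^2D\to\infty$, replacing $D$ by $\lfloor D/\ln(\sigma^2D)\rfloor$ changes $\Psi$ by a factor $1+o(1)$. We may therefore assume $D=o(n)$.

By Theorem 1 there is a frame estimator with $\mathbb E(\hat d-d)^2\le\sigma^2d^2+1$ on every list of length $d\le D$. Fix a small $\eta>0$ and put $t_0=2\eta^{-3}$. For $t\le(1-\eta)D$ and large $D$, the Chernoff bound gives $\mathbb E[N_t^2;N_t>D]\le1$. Once $\sigma^2\le\eta^4/2$, it follows that
$$\mathbb E(\hat d_t-N_t)^2\le\sigma^2(t^2+t)+2\le\sigma^2t^2+\eta t\le\eta^4t^2\tag{3}$$
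for $t_0\le t\le(1-\eta)D$.

We handle the bias $\rho(t)=\mathbb E(\hat d_t-N_t)$ in the manner of Hodges and Lehmann [13]. By (3), $|\rho(t)|\le\eta^2t$ in this range. Let $T=(1-2\eta)D$ and $s\in[t_0,T]$. The mean value theorem gives a point $t\in[s,(1+\eta)s]$ with $|\rho'(t)|\le3\eta$. Since $D=o(n)$, at this point
$$g'(t)=e^{-t/n}+\rho'(t)\ge1-4\eta.$$

The conditional mean of $\hat d_t-N_t$ given $N_t$ is a function of $N_t$ that does not depend on $t$. Differentiating the binomial probabilities therefore gives
$$\operatorname{Cov}(N_t,\hat d_t-N_t)=\rho'(t)\,\mathbb EN_t\le3\eta t.$$
Put $H(t)=t+\sigma^2t^2$. Combining the covariance bound with (3) and $\operatorname{Var}N_t\le t$, we get
$$\operatorname{Var}\hat d_t\le(1+7\eta)H(t).$$
Lemma 2 now yields $G(s)\le G(t)\le cH(s)$, where $c=(1+7\eta)(1+\eta)^2/(1-4\eta)^2$. As $G$ is increasing,
$$G(s)-cH(s)\le cH(t_0)\quad\text{for all }s\in[0,T].\tag{4}$$

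By convexity of $u\mapsto1/u$,
$$\lambda=\frac1{G'}\ge\frac1{cH'}-\frac{G'-cH'}{(cH')^2}.$$
The weight $(cH')^{-2}$ is positive and decreasing, and it starts at $c^{-2}$. Integration by parts and (4) show that the last fraction has integral at most $H(t_0)$ over $[0,T]$. Hence, by (2),
$$m\ge\frac{\Psi(\sigma,T)}c-H(t_0)\ge\frac{1-2\eta}{c}\,\Psi(\sigma,D)-O_\eta(1).$$
Since $\Psi\to\infty$ and $c=1+O(\eta)$, the theorem follows. ∎

The hard vectors have entries of vastly different sizes. By [9], no bound that grows with $D$ is possible for vectors whose entries lie in a known range.

For the upper bound we need a standard fact about Gaussian measurements.

> **(G)** For a fixed vector $\mathbf y$, $m$ independent Gaussian measurements almost surely recover $\mathbf y$ if $\|\mathbf y\|_0<m$, and otherwise reveal that $\|\mathbf y\|_0\ge m$.

Indeed, any set of fewer than $m$ columns is almost surely linearly independent. Almost surely, it spans the observed vector only if it includes the support of $\mathbf y$. In particular, $D$ Gaussian rows determine $d$ exactly.

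Our decoder is the martingale estimator of Cohen [7] and Ting [21]. That estimator needs the order in which items arrive, and so it is normally lost when sketches are merged [15]. The proof of Theorem 1 suggests a substitute: order the entries by size. A real linear sketch retains enough of this order.

**Theorem 4.** *Let $0<\sigma\le1$, and put*
$$\theta=1+\frac1{2\sigma^2},\qquad \mu=1+\theta\ln(1+D/\theta),\qquad z=\ln(2D^2/\sigma^2).$$
*Then $m_{\mathbb R}(n,D,\sigma)\le\min\{D,\lceil\mu+\sqrt{2\mu z}+z\rceil\}$. In particular, $m_{\mathbb R}(n,D,\sigma)\le(1+o(1))\Psi(\sigma,D)$.*

*Proof.* The bound $D$ follows from (G). Let $m=\lceil\mu+\sqrt{2\mu z}+z\rceil$.

**Construction.** The seed has three independent parts.

1. Draw independent $V_j\sim\mathrm{Beta}(1,\theta)$, and give bucket $j$ the mass $p_j=V_j\prod_{l<j}(1-V_l)$. Given the masses, send each index $i$ independently to a bucket $h(i)$ with law $(p_j)$.
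2. Draw weights $w_i=e^{LU_i}$, where the $U_i$ are independent and uniform on $[0,1]$ and $L=3D^4/\sigma^2$.
3. Draw independent standard Gaussian vectors $\mathbf g_j\in\mathbb R^m$.

Set $M_i=w_i\mathbf g_{h(i)}$. Then $\mathbf b=\sum_jy_j\mathbf g_j$, where $y_j=\sum_{h(i)=j}w_ix_i$ and $j$ ranges over the finite set $h([n])$.

**Decoder.** Recover $\mathbf y$ by (G), and output $D$ if this fails. List the buckets with $y_j\ne0$ as $j_1,\dots,j_k$, in decreasing order of $|y_j|$. Output the following value, clipped to $[0,D]$:
$$\sum_{\ell=1}^k\frac1{1-p_{j_1}-\dots-p_{j_{\ell-1}}}.\tag{5}$$

The output is $0$ when $d=0$, so let $d\ge1$. Sort the support of $\mathbf x$ by decreasing $|w_ix_i|$. This order is independent of the masses and of $h$. Let $R_j$ be the total mass of the buckets missed by the first $j$ indices, so that $R_0=1$. Let $\xi_j$ indicate that the $(j+1)$st index lands in one of these buckets.

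The masses are those of a Dirichlet process [20]. We use two classical properties of this process [4, 11]:

- The $\xi_j$ are independent, with means $\theta/(\theta+j)$.
- For $j\ge1$, we have $R_j\sim\mathrm{Beta}(\theta,j)$.

Given the masses and the earlier buckets, $\xi_j$ has mean $R_j$. So the terms $\xi_j/R_j-1$ are martingale differences, and $d^*=\sum_{j<d}\xi_j/R_j$ satisfies
$$\mathbb E(d^*-d)^2=\sum_{j<d}\mathbb E\Big(\frac1{R_j}-1\Big)=\sum_{j<d}\frac j{\theta-1}=\sigma^2d(d-1).\tag{6}$$

There are two bad events.

- Two of the nonzero numbers $|w_ix_i|$ are within a factor $4$ of each other. This has probability at most $D^2(\ln4)/L\le\sigma^2/(2D^2)$.
- At least $m$ buckets are occupied. Since $\sum_{j<d}\mathbb E\xi_j\le\mu$, Bernstein's inequality bounds this probability by $e^{-z}=\sigma^2/(2D^2)$.

Suppose that neither occurs. Then $\mathbf y$ is recovered almost surely. In an occupied bucket whose largest term has size $a$, we have $2a/3<|y_j|<4a/3$. So no occupied bucket has sum zero, and sorting by $|y_j|$ sorts the buckets by their largest terms. Thus (5) equals $d^*$. By (6),
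$$\mathbb E(\hat d-d)^2\le\sigma^2d(d-1)+D^2\cdot\sigma^2/D^2\le\sigma^2d^2.$$

Finally, $\mu\le1+(1+2\sigma^2)\Psi$. If $\sigma\ge1/D$, then $z=O(\ln D)=o(\Psi)$. If $\sigma<1/D$, then $D=(1+o(1))\Psi$. ∎

This decoder uses exact arithmetic, and it performs step (G) by exhaustive search. With $2m$ Vandermonde rows in place of the Gaussian ones, polynomially many arithmetic operations suffice.

## IV. Approximation with Small Failure Probability

**Theorem 5.** *Let $1\le D\le n$, $0<\varepsilon\le1/2$, $0<\delta\le1/3$ and $K=\varepsilon^{-2}\ln(1/\delta)$. The least number of rows of a real scheme with $\mathbb P(|\hat d-d|>\varepsilon d)\le\delta$ for every $\mathbf x$ of sparsity $d\le D$ is $\Theta(K\ln(1+D/K))$, with absolute constants.*

*Proof.* For the lower bound we may assume $\delta\le1/144$, by taking the median of a constant number of copies. Theorem 1 gives a frame estimator with failure probability at most $2\delta$.

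Suppose first that $D\ge504K$. Let $t\in[12K,D/42]$, $a=40\varepsilon$ and $t'=(1+a)t\le D/2$. The derivative of $\mathbb EN_s$ lies in $[1/2,1]$ for $s\le D/2$, so
$$\mathbb EN_{t'}\ge(1+20\varepsilon)\,\mathbb EN_t>\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\mathbb EN_t.$$
By the Chernoff bound, each of $N_t$ and $N_{t'}$ is within a factor $1\pm\varepsilon$ of its mean, and hence at most $D$, except with probability $\delta$. Thresholding $\hat d$ therefore distinguishes $(\omega,\Gamma_t)$ from $(\omega,\Gamma_{t'})$ with both error probabilities at most $3\delta$.

By the Bretagnolle–Huber inequality, these two error probabilities sum to at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence of the first law from the second. Thus
$$\mathrm{KL}\ge\ln\frac1{12\delta}\ge\frac12\ln\frac1\delta.$$

We can generate $\Gamma_{t'}$ by running the chain for time $t$, with all rates multiplied by $1+2a$ during $[t/2,t]$. The divergence of the original path law from this one is
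$$\big(2a-\ln(1+2a)\big)\int_{t/2}^t\lambda\le2a^2\int_{t/2}^t\lambda.$$
By data processing, $\int_{t/2}^t\lambda\ge K/6400$. Summing over $t=12K,24K,48K,\dots$ and using (2) proves the bound.

If $D<504K$, increase $\varepsilon$ and $\delta$ until $D=504K$, which gives $m=\Omega(D)$. If the allowed ranges do not permit this, then $D=O(1)$ and the trivial bound $m\ge1$ suffices.

For the upper bound, let $\theta=\lceil CK\rceil$ with $C$ a large constant. If $D\le\theta$, apply (G). Otherwise, use $\theta$ Gaussian rows either to find $d$ or to learn that $d\ge\theta$. Add the construction of Theorem 4 with this value of $\theta$, using $\lceil2\mu\rceil$ rows, where $\mu=1+\theta\ln(1+D/\theta)$.

Almost surely no occupied bucket has sum zero. So we learn the occupied buckets, and hence $R_d$, except with probability $e^{-\mu/3}$. When $d\ge\theta$, output $\theta(1-R_d)/R_d$. This is distributed as $\theta X_d/X'_\theta$, where $X_d$ and $X'_\theta$ are independent gamma variables of shapes $d$ and $\theta$. It is within a factor $1\pm\varepsilon$ of $d$ except with probability $4e^{-\Omega(\varepsilon^2\theta)}$. For large $C$, the total failure probability is at most $\delta$. ∎

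## V. Sparsity Approximation over Finite Fields

Put $\gamma=q/(q-1)$. Let $\mathbf x_t\in\mathbb F_q^n$ have independent coordinates, each equal to zero with probability $e^{-t}$ and otherwise uniform on $\mathbb F_q$. One coordinate carries Fisher information
$$\iota(t)=\frac{q-1}{(e^t-1)(e^t+q-1)}\le\frac1{\gamma t}$$
about $t$. Define $I_q=\int_0^\infty t\,\iota(t)\,dt$. Then $I_2=\pi^2/24$, and $I_q$ increases to $\pi^2/6$ as $q\to\infty$.

We will compare the Fisher information of $M\mathbf x_t$ with a Markov chain on subspaces. This is in the spirit of comparisons between noisy channels and erasure channels [19].

Fix $M\in\mathbb F_q^{m\times n}$ of rank $m$. For a subspace $V$ of $\mathbb F_q^m$, write $V+i$ for the span of $V$ and $M_i$, and define the generator
$$\mathcal Lf(V)=\sum_{i=1}^n\big(f(V+i)-f(V)\big).$$
Let $\tau_i$ be the first time that this chain, started from the zero subspace, contains $M_i$. Its jump rate is $\Lambda(V)=|\{i:M_i\notin V\}|$ and it makes exactly $m$ jumps, so
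$$\sum_i\mathbb E\tau_i=m.\tag{7}$$

We use the following comparison principle, for both scalars and matrices.

> **(C)** Let $X(V,s)$ and $C(V,s)$ be symmetric matrices, with $C$ continuous in $s$. If $\partial_sX\succeq\mathcal LX-CX-XC$ and $X(\cdot,s_0)\succeq0$, then $X\succeq0$ for all $s\ge s_0$.

To prove it, use downward induction on $\dim V$. The inductive hypothesis gives $\mathcal LX(V)\succeq-\Lambda(V)X(V)$. Let $Z$ solve $Z'=(C+\frac12\Lambda I)Z$ with $Z(s_0)=I$. Then $Z$ is invertible and $(Z^\top XZ)'\succeq0$, so $X(V,s)\succeq0$.

If $X=A-B$ and $C=(A+B)/2$, then $A^2-B^2=CX+XC$. Hence (C) also compares subsolutions and supersolutions of the Riccati equation $\partial_sA=\mathcal LA-A^2$.

**Lemma 6.** *Fix $i$ and $s_0>0$. Let $v_i$ solve $\partial_sv=\mathcal Lv-v^2$ with $v(V,s_0)=\mathbf 1[M_i\notin V]/s_0$. Then*
$$\int_{s_0}^\infty s\,v_i(0,s)\,ds\le\frac{\pi^2}6\,\mathbb E\tau_i.$$

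*Proof.* Call $V$ *live* if $M_i\notin V$. By (C), $0\le v_i\le1/s$, so the solution exists for all $s\ge s_0$. It is positive on live subspaces and zero on the others. For each $j$, the function $V\mapsto v_i(V+j,s)$ solves the same equation with smaller initial values. Hence $v_i(V+j,s)\le v_i(V,s)$.

Put $w=sv_i\in[0,1]$ and $\mathcal D=s\partial_s$. Then
$$\mathcal Dw=w-w^2+s\mathcal Lw.\tag{8}$$
The function $\beta(u)=u/(e^u-1)$ maps $[0,\infty)$ onto $(0,1]$, and $\beta'<0$. Define $\psi$ by $\psi(0)=0$ and $\psi(\beta(u))=\beta(u)(\beta(u)+u)$. Direct differentiation gives
$$u\beta'(u)=\beta(u)-\psi(\beta(u)).\tag{9}$$

We claim that
$$Y:=w-\psi(w)-\mathcal Dw=w^2-\psi(w)-s\mathcal Lw\ge0.$$
This is a nonlinear analogue of the failure-rate inequality for monotone systems [3]. On subspaces that are not live, $Y=0$. At time $s_0$ we have $Y=-s_0\mathcal Lw\ge0$.

On a live subspace, abbreviate $\psi=\psi(w)$ and $\psi'=\psi'(w)$. Differentiate the second expression for $Y$ and substitute $\mathcal Dw=w-\psi-Y$. This gives
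$$\mathcal DY-s\mathcal LY=(2w-\psi')(w-\psi-Y)-2s\mathcal Lw+s\mathcal L[\psi(w)].$$
Write $w=\beta(u)$. The ratio $\psi(w)/w=u/(1-e^{-u})$ increases as $w$ decreases, and $w$ does not increase along jumps. Therefore $\mathcal L[\psi(w)]\ge(\psi/w)\mathcal Lw$, and
$$\mathcal DY-s\mathcal LY\ge(2w-\psi')(w-\psi-Y)+(2-\psi/w)(Y+\psi-w^2).$$

The terms on the right that do not contain $Y$ cancel. Indeed, $\psi-w^2=uw$, so
$$(2-\psi/w)(\psi-w^2)=u(2w-\psi).$$
Applying $u\,d/du$ to $w^2-\psi=-uw$ and using (9) gives
$$(2w-\psi')(w-\psi)=-u(2w-\psi).$$
What remains is a continuous multiple of $Y$, so (C) proves the claim.

By (9) and $\beta'<0$, the claim says that $\mathcal Du\ge u$ on every live subspace. Equation (9) also gives $\beta(1-\beta)/u=\beta+\beta'$. Therefore
$$\int_{s_0}^\infty w(1-w)\frac{ds}s\le\int_0^\infty\beta(1-\beta)\frac{du}u=\int_0^\infty(\beta+\beta')\,du=\frac{\pi^2}6-1.$$

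Let $A(V)=\int_{s_0}^{S}w(V,s)\,ds$. By (8), on live subspaces,
$$-\mathcal LA=\int_{s_0}^Sw(1-w)\frac{ds}s+w(V,s_0)-w(V,S)\le\frac{\pi^2}6.$$
Since $A$ vanishes elsewhere, Dynkin's formula gives $A(0)\le\frac{\pi^2}6\mathbb E\tau_i$. Let $S\to\infty$. ∎

**Theorem 7.** *Let $M$ be any matrix over $\mathbb F_q$, and let $J_M(t)$ be the Fisher information of $M\mathbf x_t$ about $t$. Then*
$$\int_0^\infty tJ_M(t)\,dt\le\frac{\pi^2}{6\gamma^2}\operatorname{rank}M.$$
*For $q=2$, the identity matrix attains equality.*

*Proof.* Delete dependent rows. Let $P=P_{V,t}>0$ be the probability mass function of $M\mathbf x_t$ plus an independent uniform element of $V$. Let $E_i$ be the operator that averages over translates by multiples of $M_i$. These operators commute, and
$$E_iP_{V,t}=P_{V+i,t},\qquad\partial_tP=\sum_i(E_i-I)P.$$
Define an $n\times n$ matrix by
$$\mathbf J_{ik}(V,t)=\sum\frac{(E_iP-P)(E_kP-P)}P.$$
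Here and below, unmarked sums run over $\mathbb F_q^m$.

This is the Fisher information matrix when each coordinate has its own time parameter, and $J_M(t)=\mathbf 1^\top\mathbf J(0,t)\mathbf 1$. Its $i$th row and column vanish if $M_i\in V$. By data processing,
$$\mathbf J(V,t)\preceq\frac1{\gamma t}\operatorname{diag}\big(\mathbf 1[M_i\notin V]\big).\tag{10}$$

We next show that
$$\partial_t\mathbf J\preceq\gamma(\mathcal L\mathbf J-\mathbf J^2).\tag{11}$$
Fix $\mathbf r\in\mathbb R^n$, and let $R=\sum_kr_k(E_k-I)P$ and $f=R/P$. Then $\mathbf r^\top\mathbf J\mathbf r=\sum R^2/P$, and $R$ obeys the same differential equation as $P$. Put $\phi_i=f-E_iR/E_iP$. Differentiating and completing the square gives
$$\partial_t(\mathbf r^\top\mathbf J\mathbf r)=\sum_i\sum\big[2f(E_iR-R)-f^2(E_iP-P)\big]=-\sum_i\Big(S_i+\sum(E_iP)\phi_i^2\Big),\tag{12}$$
where
$$S_i=\sum P\phi_i^2=\mathbf r^\top\big(\mathbf J(V,t)-\mathbf J(V+i,t)\big)\mathbf r.$$
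Since $\sum R=0$, we also have $\sum(E_iP)\phi_i=(\mathbf J\mathbf r)_i$.

Zero columns contribute nothing, so let $M_i\ne0$ and consider one line parallel to $M_i$. Write $\mathbb E_P$ and $\mathbb E_U$ for the $P$-weighted and uniform averages on this line. Then $\mathbb E_P\phi_i=0$. Put $a=\mathbb E_U\phi_i$. Any $q$ real numbers $y_j$ with sum zero satisfy $\max_j y_j^2\le\frac{q-1}q\sum_j y_j^2$, so
$$(q-1)\,\mathbb E_U(\phi_i-a)^2\ge\max(\phi_i-a)^2\ge\mathbb E_P(\phi_i-a)^2=\mathbb E_P\phi_i^2+a^2.$$
Hence $\mathbb E_U\phi_i^2\ge(\gamma-1)\mathbb E_P\phi_i^2+\gamma a^2$. Average over the lines, weighted by their $P$-masses, and apply Jensen's inequality. We obtain
$$\sum(E_iP)\phi_i^2\ge(\gamma-1)S_i+\gamma(\mathbf J\mathbf r)_i^2.$$
Substituting into (12) proves (11).

By (10), (11) and (C), we have $\mathbf J(V,s/\gamma)\preceq\operatorname{diag}(v_i(V,s))$ for $s\ge s_0$. Lemma 6 and (7) then give
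$$\int_{s_0/\gamma}^\infty tJ_M(t)\,dt\le\frac1{\gamma^2}\sum_i\int_{s_0}^\infty s\,v_i(0,s)\,ds\le\frac{\pi^2m}{6\gamma^2}.$$
Let $s_0\to0$. The equality case follows from $I_2=\pi^2/24$. ∎

**Theorem 8.** *Let $\sigma\to0$ and $\ln D/\ln(1/\sigma)\to\infty$. Then, uniformly in $q$ and in $n\ge D$,*
$$\Big(\frac{6\gamma^2}{\pi^2}-o(1)\Big)\frac{\ln D}{\sigma^2}\le m_{\mathbb F_q}(n,D,\sigma)\le\Big(\frac1{I_q}+o(1)\Big)\frac{\ln D}{\sigma^2}.$$
*In particular, $m_{\mathbb F_2}(n,D,\sigma)=(24/\pi^2+o(1))\,\sigma^{-2}\ln D$.*

*Proof.* For the lower bound, run the scheme on $\mathbf x_t$ with $t=\gamma\tau/n$ and $\tau\in[\sigma^{-3},\sigma D]$. Uniformly in this range, the sparsity $N$ is binomial with mean $(1+o(1))\tau$ and variance at most $\tau=o(\sigma^2\tau^2)$. Also $\mathbb E[N^2;N>D]=o(1)$. So (1) implies
$$g(\tau):=\mathbb E\hat d=(1+o(1))\tau,\qquad\operatorname{Var}\hat d\le(1+o(1))\sigma^2\tau^2.$$

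Let $\bar J(\tau)$ be the Fisher information of $(\omega,\mathbf b)$ about $\tau$. The integral in Theorem 7 is unchanged by rescaling $t$. Averaging that theorem over the seed and applying the Cramér–Rao inequality gives
$$\frac{\pi^2m}{6\gamma^2}\ge\int_{\sigma^{-3}}^{\sigma D}\tau\bar J(\tau)\,d\tau\ge\frac{1-o(1)}{\sigma^2}\int_{\sigma^{-3}}^{\sigma D}g'(\tau)^2\frac{d\tau}\tau.$$
Integration by parts shows that $\int g'(\tau)\,d\tau/\tau=(1+o(1))\ln(\sigma^4D)$ over this range. Since $g'^2\ge2g'-1$ and $\ln(\sigma^4D)\sim\ln D$, the lower bound follows.

**Construction.** In a *row of rate $a$*, each entry is independently zero with probability $e^{-a}$ and otherwise uniform. Its outcome is nonzero with probability $p(ad)$, where $p(u)=(1-e^{-u})/\gamma$. All rows are drawn independently. We compute a pilot estimate and then apply one step of Fisher scoring.

For the pilot, take $k=\lceil\sigma^{-3/2}\rceil$ rows at each rate $2^{-i}$, for $0\le i\le\lceil\log_2D\rceil$. Let $Y_i$ be $\gamma$ times the fraction of nonzero outcomes at level $i$. If every $Y_i<1/2$, output $0$ and set $\tilde d=0$. Otherwise, take the largest $i$ with $Y_i\ge1/2$ and set
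$$\tilde d=-2^i\ln(1-\min\{Y_i,0.9\})\in[1/2,5D].$$

The output is correct for $d=0$, so let $d\ge1$ and $i_0=\lfloor\log_2d\rfloor$. By Chernoff bounds, $Y_{i_0}<1/2$ has probability $e^{-\Omega(k)}$. For $j\ge2$, the event $Y_{i_0+j}\ge1/2$ has probability $e^{-\Omega(kj)}$. Now apply Hoeffding's inequality at levels $i_0$ and $i_0+1$. It follows that $|d/\tilde d-1|\le\sigma^{2/3}$ outside an event $\mathcal B$ with
$$\mathbb E[1+(\tilde d/d)^2;\mathcal B]\le e^{-\Omega(\sigma^{-1/6})}=o(\sigma^2).\tag{13}$$

Fix $\eta>0$, and choose $C$ such that $\int_{1/C}^Cu\,\iota(u)\,du\ge I_q/(1+\eta/2)$ for all $q$. Let $h=\lceil(1+\eta)/(\sigma^2I_q)\rceil$. Add one row for each rate $a_j=e^{-j/h}$, $j\in\mathbb Z$, that lies in $[1/(5CD),2C]$.

The decoder uses the rows for which $u_j=a_j\tilde d$ lies in $[1/C,C]$. It computes
$$\alpha_j=\frac{u_jp'(u_j)}{p(u_j)(1-p(u_j))},\qquad S=\sum_j\alpha_ju_jp'(u_j),\qquad Z=\frac1S\sum_j\alpha_j\big(\mathbf 1[b_j\ne0]-p(u_j)\big),$$
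and outputs $(1+Z)\tilde d$. Since $p'^2/(p(1-p))=\iota$, a Riemann sum gives
$$S=(1+o(1))\,h\int_{1/C}^Cu\,\iota(u)\,du.$$
In particular, $|Z|=O_C(1)$ always.

Condition on a pilot outside $\mathcal B$, and write $d=(1+\rho)\tilde d$. Taylor's theorem gives $\mathbb EZ=\rho+O_C(\rho^2)$ and $\operatorname{Var}Z=(1+O_C(|\rho|))/S$. The relative error is $(Z-\rho)/(1+\rho)$. Taking (13) into account, the mean square relative error is at most $(1+o(1))/S+o(\sigma^2)$, which is less than $\sigma^2$ for small $\sigma$.

The scheme has $(1+\eta+o(1))\ln D/(\sigma^2I_q)$ rows, and $\eta$ was arbitrary. ∎

## VI. Adaptive Tests

Now let each real measurement depend on the earlier outcomes. It is observed in [1] that the group testing algorithm of Falahatgar et al. [10] then gives a constant-factor estimate from $O(\log\log D)$ measurements. Exact real answers cannot improve this order.

**Theorem 9.** *Let $\Delta>1$ and $\kappa=\lfloor\Delta^2\rfloor+1$. Suppose that an adaptive randomized scheme makes $m$ real linear measurements. Suppose also that it satisfies $d/\Delta\le\hat d\le\Delta d$ with probability at least $1-\delta$, for every nonnegative vector of sparsity $d\le D$. Then $2^m\ge(1-\delta)\log_\kappa D$.*

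*Proof.* We may assume $n=D$. Let $Y_j$ be independent and uniform on $[\rho_j,2\rho_j]$, where $\rho_1\ge\dots\ge\rho_D>0$ are chosen below. We simulate the scheme on $\mathbf x=(Y_1,\dots,Y_d,0,\dots,0)$, asking at most one question of the form "is $d\ge j$?" per measurement.

The simulator knows $\omega$ and $Y$. It keeps an integer $J$, initially zero, and linear forms
$$\ell_j(\mathbf x)=x_j+\sum_{i>j}c_{ji}x_i,\qquad j\le J.$$
It writes each new measurement as $\sum_{j\le J}\alpha_j\ell_j+a$, where the form $a$ involves only coordinates beyond $J$. If $a\ne0$, let $j$ be its first nonzero coordinate, and ask whether $d\ge j$.

- If $a=0$ or $d<j$, then $a(\mathbf x)=0$, and nothing is updated.
- If $d\ge j$, set $\ell_i=x_i$ and $\alpha_i=0$ for $J<i<j$. Then set $\ell_j=a/a_j$, $\alpha_j=a_j$ and $J=j$.

In both cases the simulator answers $\sum_{j\le J}\alpha_jY_j$. Forms that are still undefined at the end are set to $\ell_j=x_j$.

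For fixed $d$, the coefficients $c_{ji}$ depend only on $\omega$ and $Y_1,\dots,Y_{j-1}$. Given $\eta>0$, we can therefore choose the $\rho_j$ successively so that, for every $d$ and $j<D$,
$$\mathbb P\Big(2\rho_{j+1}\sum_{i>j}|c_{ji}|>\eta\rho_j\Big)\le\eta.$$

For $j\le d$, let $\varphi_j$ be the map on $\mathbb R^d$ that replaces $z_j$ by
$$z_j+\sum_{j<i\le d}c_{ji}(\omega,z_1,\dots,z_{j-1})\,z_i.$$
The shift does not depend on $z_j$. Hence $\varphi_j$ changes the law of $(\omega,Y_1,\dots,Y_d)$ by at most $2\eta$. The composition $\varphi_d\circ\dots\circ\varphi_1$ then changes it by at most $2D\eta$.

Suppose the simulator is run with $Y'=\varphi_d\circ\dots\circ\varphi_1(Y_1,\dots,Y_d)$ in place of $Y$. Then $Y'_j=\ell_j(\mathbf x)$ for every $j\le d$, so all of its answers are the true ones. It follows that the simulation with $Y$ succeeds with probability at least $1-\delta-2D\eta$, for each $d$.

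For fixed $(\omega,Y)$, the simulation is a binary decision tree with at most $2^m$ outputs. Each output is a $\Delta$-approximation of at most one of the values $d=1,\kappa,\kappa^2,\dots$, and at least $\log_\kappa D$ of these values lie in $[1,D]$. Average over them and let $\eta\to0$. ∎
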